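# A Short Proof, and a Correction, of Bayes Factor Rates Under Sample Selection and Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection in Heckman's sample selection model can be based on Laplace approximations to the marginal likelihood. Iqbal, Ogundimu and Rubio (2025) stated rates for the resulting Bayes factors under a local $g$-prior and a non-local moment (MOM) prior, allowing for misspecification. We give a short derivation in their setting: independent and identically distributed data, a fixed number of covariates, nested compact parameter spaces, White-type regularity conditions and non-decreasing prior dispersions. The main step compares the log-posterior at its mode with its value at one deterministic point. It treats both priors together and uses neither the maximum likelihood estimator nor the limiting law of any estimator. For overfitted models we obtain the published rate. For the other models the published $O_p(1)$ remainder is false in general, and we supply the missing terms, which are $O_p(\sqrt n)$. For the local prior we make explicit a second-moment condition on the covariates and show that it cannot be dropped. Model selection consistency follows when the dispersions grow subexponentially.

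**Keywords:** Bayes factors, Laplace approximation, misspecification, non-local priors, sample selection.

## 1 Introduction

When the chance of observing an outcome depends on its value, regression on the observed cases is generally biased. The model of Heckman (1979) addresses this by pairing the outcome regression with a probit equation for selection, so that covariates must be chosen for two equations. Iqbal et al. (2025) make this choice with Laplace-approximated Bayes factors. Their main result, Proposition 1, gives the rates of these Bayes factors under local and non-local priors when the model may be misspecified.

Rates for non-local priors go back to Johnson and Rossell (2010), and Consonni et al. (2013) studied them for regular, possibly misspecified, nested models. The closest antecedents for Laplace approximations are Rossell and Telesca (2017) and Rossell and Rubio (2018, 2023). That line of work starts from the asymptotic theory of the maximum likelihood estimator (MLE) and locates the posterior mode relative to the MLE. It then studies ratios of likelihoods, priors and determinants, case by case. Recently, Hadj-Amar and Jewson (2026) treated quasi-likelihoods with local priors through $\sqrt n$-consistency and a chi-squared limit. The proof of Iqbal et al. (2025) is in a supplement that we were unable to consult, so our comparison of methods is with these other papers.

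The MOM prior is the delicate case. Its density vanishes when a coefficient is zero, and the curvature of its logarithm diverges there. One must therefore show that the spurious coordinates of the mode are of exact order $n^{-1/2}$. We obtain the upper and lower bounds together. After rescaling, the log-posterior lies below a function that tends to $-\infty$ both at infinity and where a spurious coordinate vanishes. The mode does at least as well as one fixed test point, so it avoids both regions. This yields an expansion for a single model, and Bayes factors follow by subtraction. The MLE, the score equations for the mode and the null distribution of the likelihood ratio statistic are not needed.

The ingredients are classical. Rescaling under a Gaussian envelope comes from proofs of the Bernstein–von Mises theorem (Bickel and Yahav, 1969). Comparison with a test point is the basic inequality of M-estimation (van de Geer, 2000). Expansions centred at the population optimum appear in Watanabe (2009), and the constant-rank argument is that of Rothenberg (1971) and White (1982). Our contribution is to keep the zeros of the prior inside the envelope, so that one inequality controls both the height and the curvature in the Laplace formula.

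The published proposition cannot be proved word for word. For a model that omits an active variable, it leaves out the $\sqrt n$ fluctuation of the log-likelihood ratio. This fluctuation is familiar from Vuong (1989), and Hadj-Amar and Jewson (2026) allow for it in their setting. We prove the expansion with the missing terms restored and determine exactly when they may be removed. We also make explicit a moment condition needed for the local prior.

Section 2 recalls the model, and Section 3 the priors and the Laplace approximation. Section 4 states the results and Section 5 discusses their scope. Appendix A contains the complete proof of the rates. Appendix B, which that proof does not use, justifies the two changes to the statement.

## 2 Sample selection models

An observation is $u=(y,s,x,w)$, with covariates $x\in\mathbb R^p$ and $w\in\mathbb R^q$ and a selection indicator $s\in\{0,1\}$. The outcome $y$ is recorded only if $s=1$. The parameter is $\eta=(\theta_0,\alpha_0,\theta,\alpha,\tau,\rho)$, with $\tau>0$ and $|\rho|<1$. Put

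$$
e=\tau y-\theta_0-x^\top\theta,\qquad t=\alpha_0+w^\top\alpha,\qquad \zeta=\frac{t+\rho e}{\sqrt{1-\rho^2}} .
$$

One observation contributes

$$
m(\eta;u)=(1-s)\log\Phi(-t)+s\left\{\log\Phi(\zeta)-\tfrac12e^2+\log\tau-\tfrac12\log(2\pi)\right\} \tag{1}
$$

to the log-likelihood $\ell(\eta)=\sum_{i=1}^n m(\eta;u_i)$. This function is smooth but need not be concave. The $u_i$ are independent draws from a law $F_0$, which may lie outside the model. We write $M(\eta)=E_{F_0}m(\eta;u)$ and keep $p$ and $q$ fixed.

## 3 Bayesian variable selection

### 3.1 Formulation

A model $\gamma$ retains $p_\gamma$ entries of $\theta$ and $q_\gamma$ entries of $\alpha$, and sets the others to zero. We call the $d_\gamma=p_\gamma+q_\gamma$ retained entries its *coefficients*. Its parameter space $\Delta_\gamma$ has dimension $d_\gamma+4$. The models are nested: if $\gamma\subset\gamma'$, then $\Delta_\gamma\subset\Delta_{\gamma'}$ when omitted entries are read as zeros.

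Let $X_\gamma$ and $W_\gamma$ be the design matrices of the retained covariates, and let $n_O=\sum_i s_i$. Both matrices have $n$ rows. The proof of the rates also covers the variant in which $X_\gamma$ contains only the $n_O$ selected rows.

### 3.2 Priors on the model parameters

The intercepts have normal priors, $\tau$ has a gamma prior and $(\rho+1)/2$ has a beta prior. These are independent and do not change with $n$. Independently of them, the coefficients have either the local prior (Zellner, 1986) or the MOM prior (Johnson and Rossell, 2012):

$$
\begin{aligned}
\pi_L(\theta,\alpha)&=N\big(\theta;0,g^On_O(X_\gamma^\top X_\gamma)^{-1}\big)\,N\big(\alpha;0,g^Sn(W_\gamma^\top W_\gamma)^{-1}\big),\\
\pi_M(\theta,\alpha)&=\prod_j\frac{\theta_j^2}{g^O}N(\theta_j;0,g^O)\prod_j\frac{\alpha_j^2}{g^S}N(\alpha_j;0,g^S).
\end{aligned}
$$

The dispersions $g^O,g^S>0$ may depend on $n$. We write $\pi(\eta)$ for the joint prior density.

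### 3.3 Laplace approximation

Let $\tilde\eta_\gamma$ be any measurable maximizer of $\ell+\log\pi$ over $\Delta_\gamma$. The approximate marginal likelihood is

$$
\hat p(\mathbf y,\mathbf s\mid\gamma)=(2\pi)^{d_\gamma/2}\exp\{\ell(\tilde\eta_\gamma)\}\,\pi(\tilde\eta_\gamma)\,\big|\det\nabla^2(\ell+\log\pi)(\tilde\eta_\gamma)\big|^{-1/2}. \tag{2}
$$

It defines Bayes factors $\hat B_{\gamma,\gamma'}=\hat p(\mathbf y,\mathbf s\mid\gamma)/\hat p(\mathbf y,\mathbf s\mid\gamma')$. Given a fixed prior $\pi(\gamma)$ on models, it also defines probabilities $\hat\pi(\gamma\mid\mathbf y,\mathbf s)\propto\hat p(\mathbf y,\mathbf s\mid\gamma)\pi(\gamma)$.

## 4 Theoretical results

We use the conditions of Iqbal et al. (2025), with negative values of $\rho$ also allowed in C1.

- **C1.** $\Delta_\gamma$ is a compact subset of $\mathbb R^{d_\gamma+2}\times(0,\infty)\times(-1,1)$.
- **C2.** Almost surely, $X_\gamma^\top X_\gamma$ and $W_\gamma^\top W_\gamma$ are positive definite for all large $n$.
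- **C3.** (a) On $\Delta_\gamma$, $|m|$ is bounded by an integrable function of $u$. (b) $M$ has a unique maximizer $\eta^*_\gamma$ over $\Delta_\gamma$, and it is an interior point.
- **C4.** On $\Delta_\gamma$, all $|\partial_im\,\partial_jm|$ and $|\partial_i\partial_jm|$ are bounded by an integrable function of $u$.
- **C5.** $E_{F_0}[\nabla m\nabla m^\top]$ is non-singular at $\eta_\gamma^*$, and $\nabla^2M$ has constant rank near $\eta_\gamma^*$.

The local prior depends on the design, and so calls for a moment condition that those authors leave implicit.

- **C6** (local prior only). The rows of $X_\gamma$ and $W_\gamma$ have finite second moments.

As in their paper, $\gamma^*$ denotes the model that maximizes $M(\eta_\gamma^*)$ and has no zero coefficient in $\eta^*_{\gamma^*}$. Under the MOM prior, let $z_\gamma$ be the number of coefficients of $\gamma$ that vanish at $\eta_\gamma^*$. Under the local prior, let $z_\gamma=0$. Finally, put

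$$
D(u)=m(\eta_\gamma^*;u)-m(\eta^*_{\gamma^*};u),\qquad R_n=\sum_{i=1}^n\{D(u_i)-E_{F_0}D\}.
$$

**Proposition 1.** *Assume C1–C5 for every model, together with C6 if the prior is local. Let $g^O$ and $g^S$ be non-decreasing in $n$, and write*

$$
\Lambda_n=\frac{d_{\gamma^*}-d_\gamma}{2}\log n+\frac{q_{\gamma^*}-q_\gamma}{2}\log a_n+\frac{p_{\gamma^*}-p_\gamma}{2}\log b_n .
$$

*(i) If $\gamma^*\subset\gamma$, then*

$$
\log\hat B_{\gamma,\gamma^*}=\Lambda_n+O_p(1),
$$

*with $(a_n,b_n)=(g^S,g^O)$ under $\pi_L$ and $(a_n,b_n)=(n^2(g^S)^3,n^2(g^O)^3)$ under $\pi_M$.*

*(ii) If $\gamma^*\not\subset\gamma$, then $M(\eta^*_{\gamma^*})>M(\eta_\gamma^*)$ and*

$$
\log\hat B_{\gamma,\gamma^*}=-n\{M(\eta^*_{\gamma^*})-M(\eta^*_\gamma)\}+\Lambda_n+R_n-z_\gamma\log n+O_p(1), \tag{3}
$$

*with $(a_n,b_n)=(g^S,g^O)$ under $\pi_L$ and $(a_n,b_n)=((g^S)^3,(g^O)^3)$ under $\pi_M$. Moreover, $D$ has finite variance, so $R_n-z_\gamma\log n=O_p(\sqrt n)$.*

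Part (i) is the published formula. The published version of (ii) is (3) without $R_n-z_\gamma\log n$. Both parts follow from a statement about one model at a time.

**Proposition 2.** *Assume C1–C5 for a model $\gamma$, together with C6 if the prior is local. Let $g^O$ and $g^S$ be bounded away from zero. With $\kappa=1$ under $\pi_L$ and $\kappa=3$ under $\pi_M$,*

$$
\log\hat p(\mathbf y,\mathbf s\mid\gamma)=\ell(\eta_\gamma^*)-\Big(\frac{d_\gamma+4}{2}+z_\gamma\Big)\log n-\frac\kappa2\big(p_\gamma\log g^O+q_\gamma\log g^S\big)+O_p(1). \tag{4}
$$

Thus each parameter costs $\frac12\log n$, and under the MOM prior each vanishing coefficient costs a further $\log n$. The next result explains the two differences between Proposition 1 and its published form.

**Proposition 3.**

*(a) Under the hypotheses of Proposition 1(ii), the terms $R_n-z_\gamma\log n$ can be removed from (3) if and only if $D$ is almost surely constant and $z_\gamma=0$. This never happens when $\gamma^*$ is correctly specified. Correctly specified examples satisfying C1–C6 exist for all $p$, $q$ and $\gamma^*$.*

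*(b) Under C1–C5 alone, Proposition 1(i) can fail for the local prior with the $n$-row matrix $X_\gamma$.*

*(c) Suppose that $X_\gamma$ contains only the selected rows. Suppose also that, for each $j$, the parameter space of the full model contains two points at which $\alpha_j$ is the only non-zero entry of $\alpha$, one of each sign. Then C3 for the full model implies C6.*

The correction does not affect consistency of model selection.

**Corollary 1.** *Under the hypotheses of Proposition 1, suppose that $\pi(\gamma^*)>0$ and that $\log g^O$ and $\log g^S$ are $o(n)$. Then $\hat\pi(\gamma^*\mid\mathbf y,\mathbf s)\to1$ in probability.*

Fixed dispersions satisfy this growth condition. Some restriction is necessary: if both logarithms grow faster than $n$, then (3) shows that the null model is preferred to any non-null $\gamma^*$.

## 5 Discussion

The qualitative conclusions of Iqbal et al. (2025) stand under the conditions above. With fixed dispersions, a spurious variable added to $\gamma^*$ reduces the Bayes factor by a factor of order $n^{1/2}$ under the local prior and $n^{3/2}$ under the MOM prior. Omitting an active variable is penalized exponentially, at a rate set by a difference of Kullback–Leibler divergences.

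The proof of Proposition 2 uses little about (1) beyond smoothness, and it does not use the non-singularity of the score covariance in C5. It does rely on fixed dimension and compactness. Like the definition (2), it concerns a global posterior mode, and it gives no guarantee that a numerical optimizer will find one.

## Appendix A: Proof of the rates

We use two textbook results.

- *Uniform law of large numbers* (Newey and McFadden, 1994, Lemma 2.4). Let $f(\eta;u)$ be continuous in $\eta$ on a compact set, with $|f|$ bounded by an integrable function of $u$. Then $Ef$ is continuous, and $n^{-1}\sum_if(\eta;u_i)\to Ef$ uniformly in $\eta$, in probability.
- *Rank theorem* (Rudin, 1976, Theorem 9.32). If a $C^1$ map on an open subset of $\mathbb R^k$ has a Jacobian of constant rank $r$, its level sets are locally $C^1$ manifolds of dimension $k-r$.

We abbreviate "with probability tending to one" to whp.

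### A.1 Proof of Proposition 2

Drop the subscript $\gamma$. Put $k=d+4$ and $\eta_h=\eta^*+h/\sqrt n$ for $h\in\mathbb R^k$.

**Step 1: the likelihood.** By C3(a), C4 and dominated convergence, $M$ is $C^2$ in the interior of $\Delta$, with derivatives taken under the expectation. By the uniform law, $n^{-1}\ell$ and $n^{-1}\nabla^2\ell$ converge uniformly to their expectations.

By C3(b), $\nabla M(\eta^*)=0$ and $A=-\nabla^2M(\eta^*)$ is positive semidefinite. If $A$ were singular, C5 and the rank theorem would give a non-constant $C^1$ curve through $\eta^*$ on which $\nabla M=0$. Then $M$ would be constant on that curve, contradicting uniqueness. So $A$ is positive definite. Also, $V_n=|\nabla\ell(\eta^*)|/\sqrt n=O_p(1)$, because the scores are independent, centred and square integrable.

Choose $c_1>0$ and a closed ball $U$ about $\eta^*$, interior to $\Delta$, on which $-\nabla^2M\succeq5c_1I$. Take $U$ small enough that the non-zero coefficients of $\eta^*$ do not vanish on it. Whp, $-\nabla^2\ell\succeq4c_1nI$ on $U$, and Taylor's formula gives

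$$
\ell(\eta_h)-\ell(\eta^*)\le V_n|h|-2c_1|h|^2\le \frac{V_n^2}{4c_1}-c_1|h|^2\qquad(\eta_h\in U).
$$

By compactness and C3(b), $M\le M(\eta^*)-2\delta$ on $\Delta\setminus U$ for some $\delta>0$. Hence, whp, $\ell(\eta_h)-\ell(\eta^*)\le-\delta n\le-\delta|h|^2/(\operatorname{diam}\Delta)^2$ throughout that set. Combining the two regions, there is a constant $c>0$ such that, whp,

$$
\ell(\eta_h)-\ell(\eta^*)\le \frac{V_n^2}{4c_1}-c|h|^2\qquad\text{for all }\eta_h\in\Delta. \tag{5}
$$

For each fixed $h$, the same Taylor formula gives $\ell(\eta_h)-\ell(\eta^*)=O_p(1)$.

**Step 2: the prior.** Under $\pi_M$, let $J$ index the coefficients that vanish at $\eta^*$, and let $J'$ index the other coefficients. Under $\pi_L$, let $J=J'=\emptyset$. In both cases $|J|=z$. With $P_n=\frac\kappa2(p_\gamma\log g^O+q_\gamma\log g^S)$, the formulas of Section 3.2 give

$$
\log\pi(\eta)=-P_n+\sum_{j\in J}\log\eta_j^2+r_n(\eta), \tag{6}
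$$

$$
r_n(\eta)=r_0(\theta_0,\alpha_0,\tau,\rho)+\sum_{j\in J'}\log\eta_j^2+\tfrac12\log(\det G^O\det G^S)-\frac{\theta^\top G^O\theta}{2g^O}-\frac{\alpha^\top G^S\alpha}{2g^S}.
$$

Here $r_0$ is smooth and free of $n$. The matrices $G^O$ and $G^S$ are identities under $\pi_M$, and equal $X^\top X/n_O$ and $W^\top W/n$ under $\pi_L$.

In the local case, note that $P(s=1)>0$, since otherwise $M$ would not depend on $\tau$, contrary to C3(b). By C6 and the law of large numbers, $G^O$ and $G^S$ therefore have finite limits. These are positive definite, because a null vector would be almost surely orthogonal to every row of the design, contrary to C2.

Since $1/g^O$ and $1/g^S$ are bounded, under either prior

$$
\sup_\Delta r_n=O_p(1),\qquad \sup_U\big(|r_n|+\|\nabla^2r_n\|\big)=O_p(1). \tag{7}
$$

**Step 3: the comparison.** For $j\in J$, the $j$th coordinate of $\eta_h$ is $h_j/\sqrt n$. Thus (6) gives

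$$
(\ell+\log\pi)(\eta_h)=\ell(\eta^*)-P_n-z\log n+Q_n(h), \tag{8}
$$

where

$$
Q_n(h)=\ell(\eta_h)-\ell(\eta^*)+r_n(\eta_h)+\sum_{j\in J}\log h_j^2 .
$$

Let $\tilde h=\sqrt n(\tilde\eta-\eta^*)$, which maximizes $Q_n$, and let $\mathbf 1=(1,\dots,1)$. For large $n$ we have $\eta_{\mathbf 1}\in U$, so $Q_n(\mathbf 1)=O_p(1)$. By (5) and (7), there is $K_n=O_p(1)$ such that, whp,

$$
Q_n(\mathbf 1)\le Q_n(\tilde h)\le K_n-\Psi(\tilde h),\qquad\text{where }\ \Psi(h)=c|h|^2-\sum_{j\in J}\log h_j^2 . \tag{9}
$$

The function $\Psi$ is a sum of terms $ch_j^2$ and $ch_j^2-\log h_j^2$, each bounded below. So (9) forces both $Q_n(\tilde h)$ and $\Psi(\tilde h)$ to be $O_p(1)$. Each term tends to infinity as $|h_j|\to\infty$, and those with $j\in J$ also do so as $h_j\to0$. Therefore

$$
Q_n(\tilde h)=O_p(1),\qquad \tilde h=O_p(1),\qquad 1/\tilde h_j=O_p(1)\quad(j\in J). \tag{10}
$$

**Step 4: the determinant.** By (10), $\tilde\eta\to\eta^*$ in probability. Differentiating (6), and using (7) and the uniform convergence of $n^{-1}\nabla^2\ell$, we get

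$$
-n^{-1}\nabla^2(\ell+\log\pi)(\tilde\eta)=A+S_n+o_p(1),
$$

where $S_n$ is diagonal, with entries $2/\tilde h_j^2$ for $j\in J$ and zero otherwise. As $S_n\succeq0$, the smallest eigenvalue of the right side is whp at least half that of $A$. By (10), the largest is $O_p(1)$. Hence

$$
\log\big|\det\nabla^2(\ell+\log\pi)(\tilde\eta)\big|=k\log n+O_p(1).
$$

Substituting this and (8) at $h=\tilde h$ into (2) proves (4). ∎

### A.2 Proof of Proposition 1

Non-decreasing positive dispersions are bounded away from zero. Subtract (4) for $\gamma^*$ from (4) for $\gamma$. Since $z_{\gamma^*}=0$,

$$
\begin{aligned}
\log\hat B_{\gamma,\gamma^*}={}&\sum_{i=1}^nD(u_i)-z_\gamma\log n+\frac{d_{\gamma^*}-d_\gamma}2\log n\\
&+\frac\kappa2\big\{(q_{\gamma^*}-q_\gamma)\log g^S+(p_{\gamma^*}-p_\gamma)\log g^O\big\}+O_p(1).
\end{aligned} \tag{11}
$$

(i) If $\gamma^*\subset\gamma$, then $\eta^*_{\gamma^*}$ lies in $\Delta_\gamma$ and maximizes $M$ there. By uniqueness it equals $\eta_\gamma^*$, so $D=0$. Under $\pi_M$ we also get $z_\gamma=(p_\gamma-p_{\gamma^*})+(q_\gamma-q_{\gamma^*})$, which supplies the factors $n^2$ in $a_n$ and $b_n$.

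(ii) If $\gamma^*\not\subset\gamma$, then $\eta_\gamma^*\ne\eta^*_{\gamma^*}$. Both points belong to the full model, whose unique maximizer is $\eta^*_{\gamma^*}$. Thus $ED=M(\eta_\gamma^*)-M(\eta^*_{\gamma^*})<0$. Writing $\sum_iD(u_i)=nED+R_n$ turns (11) into (3).

For the variance, it suffices to show that $m(\eta;u)$ is square integrable at each $\eta=\eta_\gamma^*$. Consider

$$
f(v)=(1-s)\log\Phi(-vt)+s\{\log\Phi(v\zeta)-v^2e^2/2\}.
$$

This function is concave and non-positive, and $f(0)=-\log2$. Multiplying all coordinates of $\eta$ except $\rho$ by $v$ in (1), and differentiating at $v=1$, gives $|f'(1)|\le1+|\eta||\nabla m|$. By concavity, $0\ge f(1)\ge f(0)+f'(1)$, so $f(1)$ is square integrable by C4. Finally, $m-f(1)$ is bounded. ∎

### A.3 Proof of Corollary 1

If $\gamma\supsetneq\gamma^*$, part (i) gives $\log\hat B_{\gamma,\gamma^*}\le-\frac12\log n+O_p(1)$. If $\gamma^*\not\subset\gamma$, part (ii) gives $n^{-1}\log\hat B_{\gamma,\gamma^*}\to ED<0$ in probability. So $\hat B_{\gamma,\gamma^*}\to0$ in probability for each of the finitely many $\gamma\ne\gamma^*$. ∎

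## Appendix B: Proof of Proposition 3

**(a)** The terms can be removed exactly when $R_n-z_\gamma\log n=O_p(1)$. If $\operatorname{Var}D>0$, this quantity divided by $\sqrt n$ has a non-degenerate normal limit, so it is not $O_p(1)$. If $\operatorname{Var}D=0$, it equals $-z_\gamma\log n$. This proves the criterion.

Under correct specification, $\exp D$ is the ratio of a conditional density to the true one, and both are positive. Hence $E\exp D=1$. A constant $D$ would then be zero, contradicting $ED<0$.

To construct examples, let all covariates be independent and uniform on $[-1,1]$. Let $F_\eta$ be the resulting law of $u$ under the model with parameter $\eta$. Let $\eta^\circ$ have $\tau=1$, $\rho=\frac12$ and all other coordinates zero.

We first check that the Fisher information at $\eta^\circ$ is non-singular. Suppose that $v^\top\nabla m(\eta^\circ;u)=0$ almost surely. The case $s=0$ gives $v_{\alpha_0}=0$ and $v_\alpha=0$. Put $L=v_\tau y-v_{\theta_0}-x^\top v_\theta$ and $\lambda=\phi/\Phi$. The case $s=1$ then gives

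$$
v_\tau-yL+\lambda(y/\sqrt3)\big\{L/\sqrt3+(4/3)^{3/2}v_\rho y\big\}=0
$$

for all $y\in\mathbb R$ and $x\in[-1,1]^p$. The last term tends to zero as $y\to\infty$, so the polynomial $v_\tau-yL$ vanishes identically. Thus $v_\tau$, $v_{\theta_0}$ and $v_\theta$ are zero, and then so is $v_\rho$.

On compact parameter sets, $m$ and its first two derivatives are bounded by a polynomial in $s|y|$, and the densities of $y$ have a common Gaussian bound. This gives C3(a), C4 and the information identity. It also shows that the expectations of $m(\eta)$, $\nabla^2m(\eta)$ and $\nabla m(\eta)\nabla m(\eta)^\top$ under $F_{\eta^\dagger}$ are jointly continuous in $(\eta,\eta^\dagger)$.

We can therefore choose a closed ball $\Delta$ about $\eta^\circ$, within $\tau>0$ and $0<\rho<1$, such that the expected Hessian is negative definite and the expected outer product is positive definite for all $\eta,\eta^\dagger\in\Delta$. Let $\Delta_\gamma$ be the section of $\Delta$ on which the entries omitted by $\gamma$ vanish. Take $F_0=F_{\eta^\dagger}$.

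On each $\Delta_\gamma$, the function $M$ is strictly concave and so has a unique maximizer. When $\eta^\dagger=\eta^\circ$ we have $M(\eta^\circ)>\max_{\partial\Delta}M$, and this persists for $\eta^\dagger$ near $\eta^\circ$. For such $\eta^\dagger$ all the maximizers are interior, so C3(b) and C5 hold. Conditions C1, C2 and C6 are immediate. The model $\gamma^*$ consists of the non-zero coefficients of $\eta^\dagger$, and this set can be chosen freely.

**(b)** In the preceding example take $p=1$, $q=0$, $\eta^\dagger=\eta^\circ$ and $g^O=1$. Then $\gamma^*$ is the null model. Let $\gamma$ contain $x$. On the event $s=0$, replace $x$ by an independent Cauchy variable. The likelihood is unchanged and C1–C5 still hold, but $T_n=X^\top X/n_O\to\infty$ almost surely.

Evaluating at $\eta^\circ$ shows that the maximum of $\ell+\log\pi$ under $\gamma$ is at least $\ell(\eta^\circ)+\frac12\log T_n+O(1)$. The entries of the $5\times5$ Hessian are $O_p(n)$ uniformly on $\Delta$, apart from an additional $-T_n$ in the diagonal entry for $\theta$. Its determinant is therefore $O_p(1)\,n^4(n+T_n)$. Proposition 2 applies to $\gamma^*$, which has no covariates, and we obtain

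$$
\log\hat B_{\gamma,\gamma^*}+\tfrac12\log n\ \ge\ \tfrac12\log\frac{nT_n}{n+T_n}+O_p(1).
$$

The right side tends to infinity in probability, whereas Proposition 1(i) would make the left side $O_p(1)$.

**(c)** Write $v_+$ and $v_-$ for positive and negative parts. Since $-\log\Phi(v)\ge v_-^2/2$, formula (1) and C3(a) show that $se^2$, $s\zeta_-^2$ and $(1-s)t_+^2$ are integrable at every parameter value. By C3(b), there are two parameter values that differ only in $\theta_j$. Comparing $e$ at them gives $E[sx_j^2]<\infty$.

Since $t=\sqrt{1-\rho^2}\,\zeta-\rho e$, the variable $st_-^2$ is also integrable. Apply the integrability of $(1-s)t_+^2+st_-^2$ at the two points in the hypothesis. As $\alpha_j$ takes both signs, this controls both tails of $w_j$ on each of $\{s=0\}$ and $\{s=1\}$. Hence $Ew_j^2<\infty$. ∎
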